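# MAINTAINING A MINIMUM CARDINALITY TOOL SET FOR NESTED HOLE AND TOOL INTERVALS IN POLYLOGARITHMIC AMORTIZED TIME

Claude

*Autonomous unpublished manuscript*

Daskin, Jones and Lowe showed how to select, in linear time after sorting, the fewest tools that punch every coverable hole, provided that no tool interval contains another. This paper removes that proviso and maintains the exact optimum while both holes and tools are inserted and deleted. With at most $N$ holes and tools present, our deterministic algorithm takes $O(\log^3 N)$ amortized time per update for polynomially bounded integer limits, and $O(\log^4 N)$ for arbitrary real limits. Tools have unit cost, and there is no rack constraint. The same bounds hold for covering points by quadrants of one orientation. In particular, they hold for dynamic interval set cover and interval hitting set, for which the published polylogarithmic algorithms are approximate.

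---

A punch can produce a round hole when the range of diameters that it may cut lies within the tolerance of the hole. Daskin, Jones and Lowe (1990) used this observation to model tool selection for a laser punch press. Their main theorem states that a greedy procedure finds a smallest set of tools for the holes that can be punched at all. The procedure takes linear time on sorted data and assumes that tool intervals are not nested.

Two features of the application lie outside that theorem. First, tools may come in several grades of precision, and the interval of a precise tool may lie inside that of a coarse one. Second, the data change as parts are redesigned and tools enter or leave the catalog. Solving the problem afresh takes linear time for each change.

Earlier work on changing data treats special cases or settles for approximation. For interval scheduling, which corresponds to having a perfect tool of every size, Gavruskin et al. (2015) obtain polylogarithmic exact updates when no interval contains another. Gawrychowski and Pokorski (2022) allow containment and obtain $\tilde O(N^{1/3})$ amortized time, the best published exact bound that we know. When tools also change, Agarwal et al. (2020) maintain a $(1+\varepsilon)$-approximate interval hitting set in polylogarithmic time. Chan et al. (2022) maintain a $(1+\varepsilon)$-approximate interval set cover in $O(\varepsilon^{-1}\log^3N)$ amortized time. For quadrants of all four orientations, a more general problem than ours, they obtain a constant factor in $2^{O(\sqrt{\log N})}$ time.

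We obtain the exact optimum in polylogarithmic amortized time, with nesting allowed in both families and with holes free to become coverable or uncoverable. Several ingredients are borrowed. Gawrychowski and Pokorski pair a deletion-only structure with a buffer of recent insertions, and we extend this idea to a hierarchy of groups in the manner of Bentley and Saxe (1980). Storing staircases at the nodes of a tree goes back to Overmars and van Leeuwen (1981). Our contribution is a way to copy the behavior of the greedy procedure from one level of the hierarchy to the next, together with a proof that few corrections are ever needed.

Section 1 states the problem. Section 2 expresses the optimum through the iterates of a monotone map. Section 3 describes the stored data. Section 4 gives the update algorithm and proves the main result. Section 5 treats real limits and special cases.

## 1. PROBLEM STATEMENT AND MODEL

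Hole $i$ has interval $[L_i,R_i]$ and tool $t$ has interval $[TL_t,TR_t]$. Tool $t$ *covers* hole $i$ if

$$L_i\le TL_t\quad\text{and}\quad TR_t\le R_i. \tag{1}$$

Holes and tools are called *elements*. In a set $S$ of elements, a hole is *coverable* if some tool of $S$ covers it. Let $\tau(S)$ be the least number of tools of $S$ that cover all coverable holes. An *update* inserts or deletes one element, so a redesign consists of two updates. At most $N\ge2$ elements are present at any time.

Nesting makes the optimum unstable. Take holes $[i,k+i]$ for $1\le i\le k$, and $k$ tools with these same intervals. Then $\tau=k$, but inserting the tool $[k,k+1]$ makes $\tau=1$, and deleting it restores $\tau=k$. In interval scheduling, by contrast, an update moves the optimum by at most one.

Until Section 5, all limits are integers in $\{1,\dots,U\}$, where $U\le N^{O(1)}$ is a power of two. Operations on $O(\log N)$-bit words take constant time. We never compare a left limit with a right limit. We may therefore rescale the right limits and break their ties, tools first, without changing (1). Thus right limits are distinct, and the words *precedes* and *first*, applied to elements, refer to their order.

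A *piece* of a nondecreasing function on an integer interval is a maximal interval on which it is constant. To *invert* the function is to find the last argument whose value does not exceed a given value. A *table* stores the pieces in a balanced search tree that is modified by path copying (see Sarnak and Tarjan 1986). Our tables have $O(N)$ pieces. By searching, splitting and joining, we can do each of the following in $O(\log N)$ time:

- evaluate or invert a table;
- restrict it to an interval;
- overwrite an interval by a constant or by the corresponding part of another table.

Equal neighboring pieces are merged. Changing one table never changes another, even if they share storage.

## 2. THE SUCCESSOR MAP

Fix $S$. For a hole $i$, let $t(i)$ be the tool with the largest left limit among those preceding $i$, taking the first in case of a tie. Hole $i$ is coverable exactly when $t(i)$ exists and $TL_{t(i)}\ge L_i$.

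For $0\le x\le U$, let $i(x)$ be the first coverable hole with left limit greater than $x$. Define the *successor* and the *witness* of $x$ by

$$h(x)=TL_{t(i(x))},\qquad W(x)=\{i(x),\,t(i(x))\}.$$

If there is no such hole, put $h(x)=U+1$ and $W(x)=\emptyset$. When iterating $h$, we put $h(U+1)=U+1$. The pieces of $h$ on $\{0,\dots,U\}$ are called *steps*.

**Lemma 1.** *Let $0\le x\le U$.*

*(a) The map $h$ is nondecreasing, and $h(x)>x$.*

*(b) If $W(x)\subseteq S'\subseteq S$, then $x$ has the same witness and successor in $S'$ as in $S$.*

*(c) If $W(x)$ contains tool $t$, then $h(x)=TL_t$. If it contains hole $i$, then $h(x)=TL_{t(i)}=h(L_i-1)$.*

**Proof.** As $x$ grows, $i(x)$ can only move later, and $TL_{t(i)}$ is nondecreasing along the order. If $i(x)$ exists, then $h(x)\ge L_{i(x)}>x$. This proves (a).

Every hole coverable in $S'$ is coverable in $S$. If $i(x)$ exists, it keeps its tool $t(i(x))$ in $S'$, so it is still the first candidate. If it does not exist, $S'$ has no candidate either. This proves (b).

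For (c), suppose that $i(x)=i$. The candidates for $L_i-1$ include $i$ and are all candidates for $x$, so $i(L_i-1)=i$. The rest is the definition. ∎

The next theorem is the usual greedy argument, as in Daskin, Jones and Lowe and in Hoffman, Kolen and Sakarovitch (1985). We include the form that we need.

**Theorem 1.** *Let $x_0=0$ and $x_k=h(x_{k-1})$. The tools $t(i(x_{k-1}))$, over all $k\ge1$ with $x_k\le U$, form a minimum cardinality cover of the coverable holes.*

**Proof.** Write $i_k=i(x_{k-1})$. A coverable hole $i$ satisfies $x_{k-1}<L_i\le x_k$ for some $k$. Then $i_k$ exists and $R_{i_k}\le R_i$. The tool $t(i_k)$ precedes $i_k$ and has left limit $x_k$, so it covers $i$.

Any tool that covers $i_k$ precedes it, and hence has left limit at most $x_k$. It cannot cover $i_l$ for $l>k$, because $L_{i_l}>x_{l-1}\ge x_k$. The holes $i_k$ therefore require distinct tools. ∎

To count iterates quickly, we halve $\{1,\dots,U\}$ recursively and call the resulting intervals *blocks*. For a block $v=\{a,\dots,b\}$, let

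$$E_v=\{x<a:\ h(x)\in v\}.$$

This set is an interval. It is nonempty exactly when $v$ contains a value of $h$, since $h(x)\in v$ with $x\ge a$ implies $a-1\in E_v$.

The *passage* of $x\in E_v$ is the sequence $x=x_0,x_1,\dots,x_c$ of its iterates that do not exceed $b$. Its *count* is $c$ and its *exit* is $x_{c+1}$. Put

$$F_v(x)=(c,\,x_{c+1}).$$

Order such pairs by decreasing count, and then by increasing exit. Let $A_v$ be the set of exits of all $x\in E_v$. For $s\ge a$, let $\mathrm{ex}_v(s)$ be the first of $s,h(s),h(h(s)),\dots$ that exceeds $b$.

**Lemma 2.** *The function $F_v$ is nondecreasing and has at most two counts. Two distinct pieces have the same exit only if they are the first and last pieces. Adjacent pieces of equal count have exits that are consecutive in $A_v$.*

**Proof.** Let $x<x'$ lie in $E_v$, with counts $c$ and $c'$. From $x<x'<a\le h(x)$ we obtain $x_k\le x'_k\le x_{k+1}$ for every $k$. Hence $c'\le c\le c'+1$. If $c=c'$, then $x_{c+1}\le x'_{c+1}$. If $c=c'+1$, then $x'_{c'+1}\le x_{c+1}$.

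Thus $F_v$ is nondecreasing and has at most two counts, and every exit of the smaller count is at most every exit of the larger count. The remaining assertions follow. ∎

## 3. LEVELS, SEEDS AND TABLES

The elements present are divided into groups $G_1,\dots,G_r$, which are consecutive in order of insertion. The initial elements form $G_1$. Later groups follow a binary counter. An insertion opens a new group, and the last two groups other than $G_1$ are merged as long as they account for equally many insertions. A deletion simply removes an element from its group. After $N$ updates we start again with all elements in $G_1$. Hence $r=O(\log N)$.

*Level* $j$ describes the set $S^j=G_1\cup\dots\cup G_j$, whose successor map is $h^j$. Level $0$ describes the empty set, so $h^0\equiv U+1$. An insertion discards the levels of the merged groups and creates one new top level. During the life of a level, its set only loses elements.

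We first show how to compute $h^j$ without a table.

**Lemma 3.** *In $O(\log^2N)$ time we can evaluate or invert $h^j$, or find $TL_{t(i)}$ in $S^j$ for a given hole $i$. The supporting structure takes $O(\log^2N)$ time per inserted element, $O(|G_j|\log^2N)$ time when level $j$ is created, and $O(\log^2N)$ time per level for each deletion.*

**Proof.** In this proof, an element belongs to a block if its right limit does, and an empty maximum is $0$. For each nonempty block $w$, keep its holes in a search tree ordered by left limit. Label every subtree with its earliest insertion time. Since $S^j$ is an initial segment in insertion order, we can find in $O(\log N)$ time

$$\pi_w(y)=\max\{L_i\le y:\ i\text{ is a hole of }S^j\text{ in }w\}.$$

Within $S^j$, let $Y(w)$ be the largest left limit of a tool in $w$. Let $M(w)$ be the largest left limit of a hole in $w$ that is covered by a tool in $w$. If $w$ has left half $p$ and right half $q$, then

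$$Y(w)=\max\{Y(p),Y(q)\},\qquad M(w)=\max\{M(p),M(q),\pi_q(Y(p))\}.$$

Level $j$ stores these numbers only for blocks that met $G_j$ when the level was created. Other blocks take them from the nearest lower level that stores them, or use $0$ if there is none. An element lies in $O(\log N)$ blocks, which gives the maintenance bounds.

If $y$ is the largest left limit of a tool before $w$, the largest left limit of a coverable hole in $w$ is $\max\{M(w),\pi_w(y)\}$. One descent from the root, carrying $y$, therefore finds $i(x)$ and $h^j(x)$. The numbers $Y$ alone give $TL_{t(i)}$.

For inversion, let $y\le U$, and consider the elements before the first tool with left limit greater than $y$ (all elements, if there is no such tool). We have $h^j(x)\le y$ exactly when a coverable hole among them has left limit greater than $x$. The largest such limit is found from $O(\log N)$ blocks. ∎

Fix a level $j\ge1$ and omit its superscript. Call $x$ *touched* if $W(x)$ meets $G_j$. By Lemma 1(b):

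$$\text{if }x\text{ is untouched, then }h^{j-1}(x)=h(x); \tag{2}$$

$$\text{if the passage of }x\in E_v\text{ has no touched point, then }x\in E_v^{j-1}\text{ and }F_v^{j-1}(x)=F_v(x). \tag{3}$$

The level stores a table of $h$ and a set $Z$ of integers called *seeds*. No seed is removed during the life of the level. A block is *busy* if it contains a seed, it contains a value of $h$, and $h$ is not constant on it. This can be tested in $O(\log N)$ time. The parent of a busy block is busy.

Each busy block $v$ has a *record*, held in a search tree keyed by block and level. The record contains a table of $F_v$ and a set of points of $E_v$ called *markers*, searchable both by position and by exit. For the analysis only, put

$$O_v=\{\mathrm{ex}_v(s):\ s\in Z\cap v\}.$$

We maintain three invariants.

- **I1.** If a step contains a touched point, its two ends and its value are seeds.
- **I2.** If $v$ is busy and the passage of $x\in E_v$ has a touched point, the piece of $F_v$ containing $x$ contains a marker.
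- **I3.** The exit of every marker of a busy block $v$ lies in $O_v$.

**Lemma 4.** *If $v$ contains no seed and $h$ is not constant on $v$, then no point of $v\cup E_v$ is touched. For any block $v$, a table of $F_v$ can be obtained in $O(\log N)$ time.*

**Proof.** If $h$ is not constant on $v$, every step that meets $v$ has an end in $v$. Every step that meets $E_v$ has its value in $v$. The first assertion now follows from I1.

For the second, we may assume that $E_v\ne\emptyset$. If $h$ has the constant value $y$ on $v$, then $F_v\equiv(1,y)$. If $v$ is busy, its table is stored.

Otherwise the first assertion applies. By (2) and (3), $h^{j-1}$ is not constant on $v$, and $F_v$ is a restriction of $F_v^{j-1}$. Repeat this argument at lower levels. Since $h^0$ is constant, we reach a level at which $v$ is busy. It therefore suffices to look up the nearest lower record of $v$ and restrict its table to $E_v$. ∎

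**Lemma 5.** *Let $v=\{a,\dots,b\}$ have left half $p$ and right half $q$. Given tables of $h$, $F_p$ and $F_q$, we can evaluate and invert $F_v$ in $O(\log N)$ time.*

**Proof.** The set $E_p$ is an initial segment of $E_v$, and $F_v=F_q$ on the rest. Let $x\in E_p$ and $F_p(x)=(k,y)$. If $y>b$, then $F_v(x)=(k,y)$. Otherwise let $x'$ be the least point with $h(x')=y$. Then $x'\in E_q$, and $F_v(x)$ is $F_q(x')$ with $k$ added to its count.

These cases and the two possible values of $k$ divide $E_v$ into at most five intervals, whose ends are found by table searches. We invert on each interval separately. Only the last case needs comment. Find the last $x''\in E_q$ whose value, with $k$ added to its count, does not exceed the given value. The condition $x'\le x''$ is equivalent to $y\le h(x'')$, so one inversion of $F_p$ finishes the task. ∎

To locate the pieces that cannot be copied from level $j-1$, we use two kinds of *probes*.

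For $h$, the *position probes* are the numbers $L_i-1$, and the *value probes* are the numbers $TL_t$. Here $i$ and $t$ range over the holes and tools that were in $G_j$ when the level was created. By Lemma 1(c), a step with a touched point either contains a position probe or has a value probe as its value.

For $F_v$, where $v$ is busy with halves $p$ and $q$, the position probes are the markers of $p$. The value probes are the exits of the markers of $q$.

A half $w$ that is not busy is given a temporary marker in one case: $E_w\ne\emptyset$, the half $w$ lies in a single step, and that step contains a seed belonging to $v$. The marker is then $\min E_w$. In all other cases such a half has no markers.

**Lemma 6.** *Let $v$ be busy. Suppose that I1 holds, and that I2 and I3 hold for the busy halves of $v$.*

*(a) If the passage of $x\in E_v$ has a touched point, then the piece of $F_v$ containing $x$ contains a position probe or has a value probe as its exit.*

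*(b) Every value probe, and the exit from $v$ of every position probe, lies in $O_v$.*

**Proof.** We first check that the conclusion of I2 also holds for a half $w$ that is not busy. By Lemma 4, we need only consider the case in which $E_w\ne\emptyset$ and $w$ lies in a step $\sigma$. Then $F_w$ has one piece, and every passage has the form $x_0,x_1$. If $x_0$ is touched, then $x_1\in\sigma\cap v$ is a seed. If $x_1$ is touched, both ends of $\sigma$ are seeds, and one lies in $v$ because $v\not\subseteq\sigma$. In either case $w$ has its temporary marker.

For (a), let $x_k$ be the last point of the passage to the left of $q$. Suppose that $k\ge1$ and one of $x_0,\dots,x_k$ is touched. Then the piece of $F_p$ containing $x$ has a marker, and $F_v$ is constant on that piece. Otherwise $x_k\in E_q$, and its passage through $q$ has a touched point. Some marker of $q$ then has the same exit as $x$.

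For a busy half, (b) follows from I3, since iterates that agree on leaving a half also agree on leaving $v$. The passage of a temporary marker has a point of $v$ in the same step as a seed $s\in v$, so its exit from $v$ is $\mathrm{ex}_v(s)$. ∎

## 4. A POLYLOGARITHMIC UPDATE ALGORITHM

One procedure writes all tables. It takes a function $f$, which is either $h$ or $F_v$ for a busy block $v$, and an interval $J$ of its domain. It evaluates and inverts $f$ by Lemma 3 or Lemma 5. To treat both cases together, we regard $h(x)$ as an exit with count $0$. Candidates that do not exist are ignored.

**SCAN($f,J$)**

```
x ⇐ min J
REPEAT
  Q ⇐ the piece of f containing x
  (c, y) ⇐ f(x)
  visit Q
  IF a piece was visited earlier in this call THEN
    copy the corresponding table of level j − 1 on the
    arguments between the previous visited piece and Q
  IF max Q ≥ max J THEN STOP
  y′ ⇐ the least value probe greater than y
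  x ⇐ the least of:
        max J
        the first position probe after Q
        the first argument with count less than c
        the first argument with count c and exit at least y′
```

To *visit* $Q$ is to write its value into the table on all of $Q$ and then do the following.

- If $f=h$, add the ends and the value of $Q$ to $Z$.
- If $f=F_v$, and $Q$ contains a position probe or has a value probe as its exit, make $\min Q$ a marker of $v$.

An iteration takes $O(\log^2N)$ time for $h$ and $O(\log N)$ time for $F_v$.

Call a piece *interior* if it lies strictly between the first and last visited pieces. Interior pieces are contained in $J$.

**Lemma 7.** *Suppose that the lower levels are correct and, if $f=F_v$, that the tables used by Lemma 5 are correct and the hypotheses of Lemma 6 hold. Then SCAN writes only correct values, and it writes all of $J$. It establishes I1, or I2, for the pieces meeting $J$. Every marker that it creates satisfies I3.*

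**Proof.** By the choice of $x$, a skipped piece contains no position probe, and its exit is not a value probe. By Lemma 1(c), or Lemma 6(a), its points or passages are untouched. Hence (2) or (3) justifies the copy. All other pieces meeting $J$ are visited and receive the required seeds or marker. Lemma 6(b) gives I3. ∎

To create a level, run SCAN on $h$ over $\{0,\dots,U\}$. Find the busy blocks by descending from the root. Then run SCAN$(F_v,E_v)$ for each of them, children before parents. Lemma 7 establishes the invariants.

Now consider deleting an element $e\in G_k$. Levels below $k$ do not change. At a level $j\ge k$, let $y_0=TL_e$ if $e$ is a tool, and let $y_0=TL_{t(e)}$, computed in $S^j$, if $e$ is a hole. If $y_0$ is undefined or is not a value of $h$, no witness contains $e$. The level is then *idle*, and its tables, seeds and markers need no change.

Otherwise let $I=\{\alpha,\dots,\beta\}$ be the step with value $y_0$. Put $y_+=h(\beta+1)$ and $y_-=h(\alpha-1)$, taking $y_-=1$ if $\alpha=0$. We call $\alpha,\beta,y_-,y_0,y_+$ the *critical points*. By Lemma 1, successors and witnesses outside $I$ do not change. By monotonicity, the new values on $I$ lie in $[y_-,y_+]$.

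For a block $v=\{a,\dots,b\}$ with $a\le y_0$, let $o_v=\mathrm{ex}_v(y_0)$, computed before the deletion. For other blocks, $o_v$ is undefined. Let $D_v$ be the union of $I$ and the old pieces of $F_v$ with exit $o_v$. By Lemma 2, it is a union of at most three intervals. The old points of $E_v$ outside $D_v$ are called *clean*.

**Lemma 8.** *(a) Every old piece of $F_v$ is either wholly clean or contained in $D_v$. Clean points keep their passages, their exits and the witnesses along their passages. Every point of the new $E_v$ is clean or lies in $D_v$. No point other than $o_v$ leaves $A_v$ or $O_v$.*

*(b) Suppose that $v$ was busy and contains no critical point. Then $h$ on $v$, the set of values of $h$ in $v$, and $E_v$ are unchanged. So are all passages through $v$ and their witnesses.*

**Proof.** An old passage that meets $I$ continues to $y_0$ and has exit $o_v$. The same holds for a seed in $v$ whose iterates meet $I\cap v$. All other passages, and the exits of all other old seeds, are unaffected. Only points of $I$ can join or leave $E_v$. This proves (a).

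In (b), $v$ is not contained in $I$, because $h$ was not constant on $v$. It contains neither end of $I$, so it is disjoint from $I$.

The block also contains an old value of $h$, and all old values in $[y_-,y_+]$ are critical. Thus $v$ has a point outside $[y_-,y_+]$ and contains neither end of that interval, so the two are disjoint. Consequently $I$ misses $E_v$ both before and after the deletion, and (b) follows. ∎

Once $h$ and $Z$ have been updated, call a block *pending* if it is busy and at least one of the following holds: it was not busy before, it contains a critical point, or it contains a new seed.

**DELETE($e$)**

```
{e belongs to group k}
FOR each level j ≥ k DO
  declare the level idle, or compute its critical points
  and the numbers o_v for the blocks containing y_0
remove e from the structure of Lemma 3
FOR j = k TO r, skipping idle levels, DO
BEGIN
  SCAN(h, I)
  discard the records of blocks that are no longer busy
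  FOR each pending block v, children before parents, DO
    IF v was not busy THEN SCAN(F_v, E_v)
    ELSE BEGIN
      remove the markers of v that lie in D_v
      restrict the table of v to the new E_v
      SCAN(F_v, J) for each maximal interval J of D_v ∩ E_v
    END
END
```

**Lemma 9.** *DELETE restores all tables and invariants. Apart from scans and the removal of markers, it spends at each level $O(\log^2N)$ time, plus $O(\log N)$ time per pending block.*

**Proof.** We use induction on levels and, within a level, on block size. A new step disjoint from $I$ is an old step with the same witnesses. Lemma 7 handles the other steps. Hence the table of $h$ is correct and I1 holds.

A busy block that is not pending needs no repair, by Lemma 8(b). A newly busy block is handled by Lemma 7.

Consider any other pending block. Its clean points keep their values. A clean point with a touched passage keeps the marker of its old piece. Surviving markers have exits different from $o_v$, so these exits remain in $O_v$. Lemma 7 handles all points that are not clean. Thus the table is correct, and I2 and I3 hold.

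We turn to the running time. The numbers $o_v$ are found by walking from the leaf $\{y_0\}$ to the root. Each move needs at most one evaluation for a right half, as in Lemma 5, with its table supplied by Lemma 4. For blocks wholly to the left of $y_0$ we have $o_v=y_0$. By Lemma 8(b), only the $O(\log N)$ blocks containing critical points can cease to be busy.

Finally, the parent of a pending block is pending. Otherwise the parent was already busy and contains neither a critical point nor a new seed. By Lemma 8(b), none of its subblocks changes status, so none is pending. We can therefore find all pending blocks by descending from the root. ∎

A single deletion may cause many visits. We now show that their total is small.

For finite sets $A$ and $B$ of integers, call $y\in A$ *backed* if $B$ meets $(y^-,y]$, where $y^-$ is the predecessor of $y$ in $A$, or $-\infty$ if there is none. Let $\phi(A,B)$ be the number of backed points. The intervals $(y^-,y]$ are disjoint, and adding a point to $A$ splits at most one of them. This gives three facts.

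- **P1.** $\phi(A,B)\le\min\{|A|,|B|\}$.
- **P2.** Adding a point to either set does not decrease $\phi$. Removing a point decreases it by at most one.
- **P3.** Suppose that $A\subseteq A'$ and that $A'\setminus A$ is a union of $s$ runs of consecutive members of $A'$. If $k$ points of these runs are backed in $A'$, then $\phi(A',B)\ge\phi(A,B)+k-s$.

For P3, observe that the only points of $A$ that can lose their backing are those immediately after a run.

**Lemma 10.** *Suppose that a level is created with $g$ elements in its group and undergoes $d$ deletions. The total time spent on it is $O((g+d+1)\log^2N)$.*

**Proof.** The rule for choosing $x$ shows that every visited interior piece is of one of three kinds:

1. It contains a position probe.
2. It has the same count as the piece of $f$ just before it, and some value probe exceeds the exit of that piece but not its own.
3. It is the first piece of the smaller count.

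*Visits for $h$.* Let

$$\Psi=\phi(\text{right ends of steps},\ \text{position probes})+\phi(\text{values of }h,\ \text{value probes}).$$

These probes are fixed for the life of the level, and $\Psi\le g$ by P1. The third kind does not occur, so every visited interior step has a backed right end or a backed value. Creation therefore makes at most $\Psi+2$ visits.

After a deletion, the right ends of the interior steps form one run, and so do their values. Remove these runs from the two new sets. What remains includes all old right ends except possibly $\alpha-1$ and $\beta$, and all old values except possibly $y_0$. By P2 and P3, at most $\Delta\Psi+5$ interior steps are visited, where $\Delta\Psi$ is the change in $\Psi$.

Adding the first and last visits and summing, we obtain at most $g+2+7d$ visits. They take $O((g+d+1)\log^2N)$ time. Moreover, the final number $z$ of seeds is $O(g+d+1)$.

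*Blocks processed.* Put $\ell=1+\log_2U$. At most $z\ell$ blocks are busy at any time. At most $5\ell$ cease to be busy in one deletion. Hence blocks become busy at most $(z+5d)\ell$ times, including at creation. Critical points and new seeds make blocks pending at most $(z+5d)\ell$ further times.

*Visits for blocks.* Put $\Phi_v=\phi(A_v,O_v)$ if $v$ is busy, and $\Phi_v=0$ otherwise. By P1,

$$\sum_v\Phi_v\le\sum_v|Z\cap v|\le z\ell.$$

By Lemmas 2 and 6(b), a visited interior piece of the first or second kind has a backed exit. At most one piece of $F_v$ is of the third kind. By Lemma 2, an interior piece shares its exit with no other piece. A newly busy block therefore needs at most $\Phi_v+3$ visits.

Now let $v$ be a pending block that was already busy. It has at most three scans. By Lemma 2, the exits of their interior pieces form at most six runs in the new $A_v$, one for each scan and count. Interior pieces contain no clean points. Removing these runs therefore leaves every old exit except possibly $o_v$. The set $O_v$ also loses at most one point.

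By P2 and P3, at most $\Delta\Phi_v+8$ interior pieces have backed exits. There are at most six first or last visits, and at most one visit of the third kind. So this block needs at most $\Delta\Phi_v+15$ visits.

A busy block that is not pending keeps its value of $\Phi_v$. If a block ceases to be busy, its new $F_v$ has at most one piece, because seeds are never removed. Its old $A_v$ then had at most two points by Lemma 8(a), so $\Phi_v$ falls by at most two.

The changes in $\Phi_v$ telescope. The total number of visits for blocks is thus $O((z+d)\ell)$, and each takes $O(\log N)$ time. The removal of a marker is charged to the visit that created it, and discarding the level is charged to the work of building it. Lemmas 3 and 9 account for the remaining work. ∎

These lemmas yield the main result.

**Theorem 2.** *Suppose that at most $N$ holes and tools are present at any time, with integer limits bounded by a polynomial in $N$. The intervals may be nested arbitrarily, and holes need not be coverable. There is a deterministic algorithm that, after $O(N\log^2N)$ preprocessing time, handles insertions and deletions of holes and tools in $O(\log^3N)$ amortized time and reports $\tau$ exactly after each update. On request, it lists a minimum cardinality tool set in $O(\log N)$ time per tool. It uses $O(N\log^3N)$ space.*

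**Proof.** The top level describes the whole current set. By Theorem 1, $\tau$ is $0$ if $h(0)=U+1$. Otherwise it is the count of $F_v(0)$ for the root block $v$, which Lemma 4 supplies.

To list the tools, iterate the table of $h$. For each iterate $y\le U$, the tool of Theorem 1 is the first tool with left limit $y$. One further search tree on the tools provides it.

Between restarts, each inserted element belongs to the groups of $O(\log N)$ newly created levels, and each deletion affects $O(\log N)$ levels. Summing Lemma 10 shows that preprocessing and $T\le N$ updates take $O(N\log^2N+T\log^3N)$ time. A restart is paid for by the preceding $N$ updates. All storage is released at a restart, which gives the space bound. ∎

**Observation 1.** Membership of a tool $t$ in the reported set can be decided in $O(\log^2N)$ time. Divide $\{1,\dots,TL_t-1\}$ into $O(\log N)$ blocks, and carry the iterates of $0$ across them as in Lemma 5. The tool is selected exactly when the next iterate is $TL_t$ and $t$ is the first tool with that left limit.

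**Observation 2.** We can also report whether an uncoverable hole exists. In the notation of Lemma 3, applied to the whole current set, let $K(w)$ be the largest left limit of a hole in $w$ that no tool in $w$ covers. Then $K(w)=\max\{K(p),K(q)\}$ if $K(q)>Y(p)$, and $K(w)=K(p)$ otherwise. An update changes $O(\log N)$ of these numbers. An uncoverable hole exists exactly when $K$ is positive at the root.

## 5. APPLICATIONS

To handle real limits, we use list labeling (Dietz and Sleator 1987; Bender et al. 2002). Under insertions and deletions, a list of at most $N$ items can be given increasing integer labels bounded by a polynomial in $N$. The method is deterministic and needs $O(\log N)$ amortized time and label changes per update.

**Corollary 1.** *For real limits that can be compared in constant time, Theorem 2 holds with amortized update time $O(\log^4N)$.*

**Proof.** Keep the left limits in one sorted list, with holes before tools in ties. Keep the right limits in another, with tools before holes in ties. Replacing limits by labels preserves (1). Whenever a label changes, delete its element and insert it again. An update thus causes $O(\log N)$ integer updates in the amortized sense. ∎

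**Corollary 2.** *For each problem below, with at most $N$ objects present, the exact optimum can be maintained under insertions and deletions of all objects. The amortized update time is $O(\log^3N)$ for polynomially bounded integer coordinates and $O(\log^4N)$ for real coordinates.*

*(a) Covering points in the plane by the fewest given quadrants of one fixed orientation.*

*(b) Covering points on a line by the fewest given closed intervals.*

*(c) Hitting closed intervals by the fewest given points.*

*(d) Selecting the largest number of pairwise disjoint closed intervals.*

*In (a)–(c), the optimum refers to the objects that can be covered or hit, and the existence of any other object is reported.*

**Proof.** Condition (1) says that the point $(L_i,R_i)$ lies in the quadrant $(-\infty,TL_t]\times[TR_t,\infty)$. No proof used a relation between left and right limits, so (a) is our problem, up to reflection and translation.

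For (b), represent a point $s$ by $L=R=s$, and an interval $[\lambda,\rho]$ by $TL=\rho$ and $TR=\lambda$. For (c), take tools with $TL=TR$.

For (d), let the intervals be holes and place a point tool at the right end of each. Any intersecting pair of holes then shares a tool. The proof of Theorem 1 therefore exhibits $\tau$ pairwise disjoint holes. No larger disjoint family exists, since each of its members needs its own tool. ∎

## 6. CONCLUSION

The minimum cardinality tool selection problem can be solved exactly under changes to both the designs and the catalog, in polylogarithmic amortized time and with no restriction on nesting. The proof rests on one property of the greedy procedure: all runs that use a given hole or tool coincide from that point onward. A deletion may therefore create many outcomes for a block, but it destroys at most one exit.

Two questions remain. Our bounds are amortized, and a worst-case polylogarithmic bound would be of interest. We have also not treated unequal tool costs, penalties or a binding rack capacity. In those versions the optimum is no longer given by iterating the successor map of Section 2.
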